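\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cond}{\stackrel{d}{\longrightarrow}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\zee}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\en}{{\mathcal E}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\ent}{{\rm Ent}}
\newcommand{\hgt}{{\rm ht}}
\newcommand{\tends}{\rightarrow\infty}

\begin{document}

\title{A Central Limit Theorem for return times of short blocks in rational and Stoneham numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Cut the base $b$ expansion of $a/q$ into blocks of length $\ell\tends$, where $q$ is coprime to $b$ and $a$ is uniform. We prove that the return times of these blocks are asymptotically independent exponentials if $\ell=o(\log q)$ and $q$ is either a power of a fixed integer, or any prime for which the period of the blocks is large compared with $b^\ell$. For arbitrary $q$, it suffices that $\ell^3$ be small compared with the logarithm of the period. The return time Central Limit Theorem follows for a slowly growing number of blocks. We deduce both limit laws for the Stoneham and Korobov numbers, sampled at a random position up to $N$, when $\ell=o(\log N)$. The method also gives exponentially distributed gaps in most cosets of every subgroup of $\F_q^*$ whose order is $q^{o(1)}$ and tends to infinity.
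\end{abstract}

\section{Introduction and main theorem}

\subsection{Statement of problem}

Maurer's test \cite{maurer} judges whether a string of digits looks random by measuring how long its blocks take to recur. Johnson \cite{johnson} found the limit law of such a statistic for independent equidistributed digits, and proposed applying it to mathematical constants. His computations suggest that $\pi$ and $e$ pass the test, but these numbers are not even known to be normal. He also mentions the Stoneham and Korobov numbers, which are known to be normal. Do they pass?

Normality does not decide this, because the block length in the test tends to infinity. We show that the answer is yes in the range described below. The reason is that the same holds for the rationals from which these numbers are built.

\begin{definition}[Return times of a real number]
Fix a base $b\geq2$, and for a block length $\ell$ write $M=b^\ell$. The $j$th block of $\theta\in[0,1)$ is $X_j=\lfloor M\{M^{j-1}\theta\}\rfloor$. With $\gamma$ denoting Euler's constant, put
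$$S_j=\min\{t\geq1:X_{j+t}=X_j\},\qquad
W_k=\frac{\sum_{j=1}^k(\log S_j-\ell\log b+\gamma)}{\sqrt{k\pi^2/6}}.$$
\end{definition}

For $\theta$ uniform on $[0,1)$, Proposition 3.5 of \cite{johnson} states that $W_k\cond N(0,1)$ when $k\tends$ and $k\ell/M\to0$. In our main result the independent digits are replaced by the periodic digits of a fraction. There is no averaging over the denominator.

\begin{theorem}\label{thm:main}
Let $q$ be coprime to $b$, let $P$ be the multiplicative order of $M$ modulo $q$, and let $\theta=a/q$ with $a$ uniform on $\{0,\ldots,q-1\}$. Consider a sequence of pairs $(\ell,q)$ along which $\Delta\tends$, in one of the following cases:
\begin{enumerate}
\item[(i)] $q$ is prime, and $\Delta=\min\{M,\;P/M,\;\ell^{-1}\log q\}$;
\item[(ii)] $q$ is a power of a fixed integer $c$, and $\Delta=\min\{M,\;\ell^{-1}\log q\}$;
\item[(iii)] $q$ is arbitrary, and $\Delta=\min\{M,\;\ell^{-3}\log P\}$.
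\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] For each fixed $k$, the vector $(S_1/M,\ldots,S_k/M)$ converges in distribution to $k$ independent exponential variables of mean $1$.
\item[(b)] If $k\tends$ and $k=\Delta^{o(1)}$, then $W_k\cond N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}\mbox{ }
\begin{enumerate}
\item We always have $S_j\leq P$. Hence, for primes with $\ell\tends$ and $\ell=o(\log q)$, conclusion (a) holds if and only if $P/M\tends$.
\item If $\ell\geq\log_bq$, one block determines the numerator and all the $S_j$ are equal. So $\log q$ cannot be replaced by a function of larger order in (i) or (ii). We do not determine the limit law when $\ell/\log_bq$ tends to a constant in $(0,1)$.
\item The range of $k$ in (b) is much shorter than the range for independent digits, and we do not claim that it is optimal.
\end{enumerate}
\end{remark}

For an individual number, the only random quantity is the position at which the test starts.

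\begin{corollary}\label{cor:stoneham}
Let $c\geq2$ be coprime to $b$, let $\mu_1<\mu_2<\cdots$ be positive integers with $\mu_{i+1}/\mu_i$ bounded, and let
\begin{equation}\label{eq:alpha}
\alpha=\sum_{i\geq1}\frac{1}{c^{\mu_i}\,b^{c^{\mu_i}}}.
\end{equation}
Take $\theta=\{b^\tau\alpha\}$ with $\tau$ uniform on $\{1,\ldots,N\}$, and suppose that $\Delta=\min\{M,\ell^{-1}\log N\}\tends$. Then (a) and (b) hold. The same is true for $\alpha=1/q$ and $N=q-1$, where $q$ is a prime with primitive root $b$.
\end{corollary}

The choice $\mu_i=i$ gives the Stoneham numbers, and $\mu_i=d^{i-1}$ gives the Korobov numbers (see \cite{stoneham,bailey}).

Reading the digits of $a/q$ amounts to multiplying repeatedly by $b$ modulo $q$. For prime $q$ we can also treat every other multiplier.

\begin{theorem}\label{thm:mult}
Let $q$ be prime, let $g\in\F_q^*$ have order $P$, and put $x_t=\{ag^t/q\}$ with $a$ uniform modulo $q$. The multiplier $g$ may depend on $q$ in any way.
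\begin{enumerate}
\item[(a)] Let $M\tends$ be an integer with $\log M=o(\log q)$ and $P/M\tends$. If $S$ is the least $t\geq1$ with $\lfloor Mx_t\rfloor=\lfloor Mx_0\rfloor$, then $\pr(S>\lambda M)\to e^{-\lambda}$ for all $\lambda>0$.
\item[(b)] Let $n\tends$ with $n\leq P$ and $\log n=o(\log q)$. The points $x_1,\ldots,x_n$ cut the circle into $n$ gaps. For all $\lambda>0$, the proportion of these gaps longer than $\lambda/n$ tends to $e^{-\lambda}$ in probability.
\end{enumerate}
\end{theorem}

The difficulty is as follows. The probability that $X_1$ recurs at times $t_1,\ldots,t_r$ is governed by congruences $\sum_ih_i(M^{t_i}-1)\equiv0\pmod q$ with $|h_i|<M$. Most tuples satisfy no such congruence. However, each congruence can raise the probability by a factor as large as $M$, so rare tuples could dominate the moments of the number of matches. The exponents $t_i$ are of order $M$, so the congruences cannot be excluded by considering sizes.

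In Section \ref{sec:pf} we avoid estimating these moments. A sieve inequality reduces the problem to a typical tuple together with one further time. An entropy argument for an auxiliary random walk then shows that few further times depend on a typical tuple. Section \ref{sec:mult} turns this method into a criterion for exponential gaps in dilates of a general set, and deduces Theorem \ref{thm:mult}.

\subsection{Other similar results}

\begin{enumerate}
\item {\bf Digit frequencies.} Korobov \cite{korobov}, Stoneham \cite{stoneham}, Bailey and Crandall \cite{bailey} and Vandehey \cite{vandehey} estimate the frequencies of strings in periodic fractions and in numbers such as (\ref{eq:alpha}). A return time depends on about $\ell b^\ell$ consecutive digits, and $N$ starting positions display at most $N$ strings. Equidistribution of strings therefore gives the law of a return time only for $\ell=O(\log\log N)$. Corollary \ref{cor:stoneham} allows every $\ell=o(\log N)$.

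\item {\bf Poisson generic numbers.} At the scale $b^\ell\asymp N$, Peres and Weiss proved Poisson block counts for almost every real number, and there are computable examples; see \cite{abm}. Becher and Sac Himelfarb \cite{becher} construct explicit examples for one prescribed intensity. Larcher and Stockinger \cite{larcher} show that at this scale the Stoneham number with $b=2$, $c=3$ fails to have Poissonian pair correlations. Our results show that it does behave randomly at the scales $b^\ell=N^{o(1)}$.

\item {\bf Spacings.} Rudnick and Zaharescu \cite{rz1} proved exponential gaps for the first $n$ powers of a primitive root when $n=q^{1-o(1)}$ and $n=o(q)$. They need no averaging over $a$. Theorem \ref{thm:mult}(b) concerns the opposite end of the range of $n$. For dilates of integer sequences, all local statistics are almost surely Poissonian in the lacunary case \cite{rz2}, and a power saving in additive energy gives Poissonian pair correlations \cite{all}. Proposition \ref{prop:gaps} adds one hypothesis to the energy condition and obtains the gap distribution, with convergence in probability.

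\item {\bf Methods.} Inclusion--exclusion restricted to independent tuples and their one-point extensions goes back to Schmidt \cite{schmidt} in the theory of random lattices; see also Klartag \cite{klartag}. Lemma \ref{lem:sieve} is a variant of it. The idea that rich spans force exponential growth is familiar from Sylvester--Gallai configurations and locally correctable codes (see \cite{bdss}). Proposition \ref{prop:span} gives a form of it for random tuples and relations of bounded height. The use of resultants to lift congruences to characteristic zero in Lemma \ref{lem:anyg} follows work such as \cite{bgks}.
\end{enumerate}

\subsection{Applications}

\begin{enumerate}
\item {\bf (Cryptography)} A fraction $a/q$ can be recovered from about $2\log_bq$ consecutive digits \cite{bbs}, so its expansion is useless as a key. By Theorem \ref{thm:main} it nevertheless passes the return time test for slowly growing $k$. A seed of $\omega\ell$ digits suffices, where $\omega\tends$ arbitrarily slowly, although the test reads on the order of $\ell b^\ell$ digits or more. Theorem \ref{thm:mult} gives related guarantees for all multiplicative congruential generators with prime modulus, with no condition on the multiplier except on its order.

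\item {\bf (Number Theory)} Corollary \ref{cor:stoneham} gives explicit constants, such as $\sum_i3^{-i}2^{-3^i}$, for which the limit law of \cite{johnson} is proved in the stated range. Taking $n=P$ in Theorem \ref{thm:mult}(b) shows that, for every subgroup of $\F_q^*$ whose order is $q^{o(1)}$ and tends to infinity, all but a vanishing proportion of the cosets have asymptotically exponential gaps.
\end{enumerate}

\section{Proof of Main Theorem}\label{sec:pf}

Write $[n]=\{1,\ldots,n\}$, and $\|y\|$ for the distance from $y$ to $\zee$. A \emph{relation} among elements $w_1,\ldots,w_r$ of a countable abelian group $G$ is a non-zero $h\in\zee^r$ with $\sum h_iw_i=0$. Its \emph{height} is $\max|h_i|$. The elements are \emph{$H$-free} if they have no relation of height at most $H$.

Let $\chi:G\to{\mathbb R}/\zee$ be a Haar distributed homomorphism. For $G=\zee/q\zee$ this is $\chi(w)=w\theta$, with $\theta$ as in Theorem \ref{thm:main}. We have $\ep e^{2\pi i\chi(w)}=0$ for $w\neq0$. So if $w_1,\ldots,w_r$ are $H$-free, the Erd\H{o}s--Tur\'an--Koksma inequality (Theorem 1.21 of \cite{drmota}) gives
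\begin{equation}\label{eq:etk}
\big|\pr\big((\chi(w_1),\ldots,\chi(w_r))\in D\big)-{\rm vol}(D)\big|\leq2^{r+1}/H
\end{equation}
for every box $D\subset[0,1)^r$.

\subsection{Avoiding dependent matches}

In this subsection $M\geq2$ is any real number and $0<\epsilon<1$. Let $I$ be a finite set. For each $i\in I$ we are given an element $w_i\in G$ and an event $E_i\subset\{\|\chi(w_i)\|\leq1/M\}$. Write $E_Q=\bigcap_{i\in Q}E_i$.

\begin{definition}
For a tuple $Q\in I^r$ and $i\notin Q$, let $\hgt(Q,i)$ be the least height of a relation among $(w_j)_{j\in Q}$ and $w_i$, provided that this is less than $M$. Otherwise put $\hgt(Q,i)=\infty$. We call $Q$ \emph{regular} if
\begin{enumerate}
\item[(R1)] the elements $(w_j)_{j\in Q}$ are $2M^2$-free;
\item[(R2)] $|\pr(E_Q)-M^{-r}|\leq\epsilon M^{-r}$;
\item[(R3)] $\sum_{i\notin Q}1/\hgt(Q,i)\leq\epsilon$.
\end{enumerate}
\end{definition}

A regular tuple has distinct entries and its order is irrelevant, so we may also speak of regular sets.

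\begin{lemma}\label{lem:sieve}
Let $\Lambda=|I|/M$ and $R\geq1$. Suppose that for each $0\leq r\leq R$ a uniform element of $I^r$ is regular with probability at least $1-\epsilon$. Then for every $I'\subset I$,
$$\Big|\pr(\mbox{no $E_i$ with $i\in I'$ occurs})-e^{-|I'|/M}\Big|\leq22\,\epsilon\,e^{21\Lambda}+3\Lambda^R/R!.$$
\end{lemma}

\begin{proof}
We first show that if $Q$ is regular, $|Q|=r$ and $i\notin Q$, then
\begin{equation}\label{eq:fejer}
\pr(E_{Q\cup\{i\}})\leq\Big(\frac{10}{M}\Big)^{r+1}\Big(1+\frac{2M}{\hgt(Q,i)}\Big).
\end{equation}
With $K=\lfloor M/2\rfloor$, the function $\frac{\pi^2}{4}\big(\frac{\sin\pi Ky}{K\sin\pi y}\big)^2$ majorises the indicator of $\|y\|\leq1/M$. It is a trigonometric polynomial of degree less than $M$, with coefficients in $[0,10/M]$. So the probability is at most $(10/M)^{r+1}$ times one plus the number of relations of height less than $M$. By (R1), each such relation involves $w_i$. Any two are proportional, since otherwise eliminating $w_i$ would contradict (R1). They are therefore integer multiples of the one of least height, and (\ref{eq:fejer}) follows.

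Call a set \emph{good} if it has at most $R$ elements and all its subsets are regular. For $r\leq R$, all but at most $2^r\epsilon|I|^r$ elements of $I^r$ list a good set of size $r$. Let $O=\{i\in I':E_i\mbox{ occurs}\}$, and put
$$Y=\sum_{Q\subset O,\ Q\ {\rm good}}(-1)^{|Q|}.$$
With $\lambda=|I'|/M$, condition (R2) gives
$$\Big|\ep Y-\sum_{r\leq R}\frac{(-\lambda)^r}{r!}\Big|\leq\sum_{r\leq R}(1+2^r)\epsilon\frac{\Lambda^r}{r!}\leq2\epsilon e^{2\Lambda}.$$
The Taylor polynomial here is within $\Lambda^R/R!$ of $e^{-\lambda}$.

If $O$ is empty then $Y=1$. Otherwise choose $i\in O$, and cancel each good $Q\subset O$ containing $i$ against $Q\setminus\{i\}$. A set $Q$ which remains does not contain $i$, and either $|Q|=R$, or $|Q|<R$ and $Q\cup\{i\}$ is not good. Hence
$$|\ep Y-\pr(O=\emptyset)|\leq\sum_{\substack{Q\ {\rm good}\\|Q|=R}}\pr(E_Q)+\sum_{\substack{Q\ {\rm good}\\|Q|<R}}\ \sum_{\substack{i\notin Q\\Q\cup\{i\}\ {\rm not\ good}}}\pr(E_{Q\cup\{i\}}).$$
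The first sum is at most $2\Lambda^R/R!$. By (\ref{eq:fejer}) and (R3), the second is at most
$$\sum_{r<R}\Big(\frac{10}M\Big)^{r+1}\frac{2^{r+1}\epsilon|I|^{r+1}+2M\epsilon|I|^r}{r!}\leq20\epsilon(\Lambda+1)e^{20\Lambda}.$$
Adding the errors gives the result.
\end{proof}

\subsection{The span of a random tuple}

The main task is to verify (R3). Let $a_1,\ldots,a_n$ be elements of $G$.

\begin{definition}
An \emph{affine relation} for a tuple of indices $(t_1,\ldots,t_r)$ is a relation among $a_{t_1},\ldots,a_{t_r}$ whose coefficients sum to zero. An index $t$ is \emph{$H$-spanned} by a tuple $\vc u$ if $(\vc u,t)$ has an affine relation of height at most $H$ with non-zero last coefficient. Let $\eta(r,H)$ be the probability of this when $(\vc u,t)$ is uniform on $[n]^{r+1}$.

The elements are \emph{$H$-separated} if $h(a_t-a_{t'})\neq0$ whenever $t\neq t'$ and $1\leq h\leq H$.
\end{definition}

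Note that $\eta$ is non-decreasing in both arguments. If $\eta$ is small, then a typical tuple spans a small proportion of the indices. The next result improves this to a bound which can be a small power of $n$, or even zero.

\begin{proposition}\label{prop:span}
Let $r,s,H\geq1$ and $m\geq2$ be integers, and let $a_1,\ldots,a_n$ be $(2H)^4$-separated. If $\vc u$ is uniform on $[n]^r$, the probability that $\vc u$ $H$-spans more than $r(m-2)$ indices other than its own entries is at most
$$\frac{r\log n}{s\log m}+2r^2\,\eta\big(sr,(2H)^{8s}\big).$$
\end{proposition}

\begin{proof}
For $\vc z\in[n]^{r-1}$ define a graph $\Gamma_{\vc z}$ on $[n]$ as follows. Distinct $t,t'$ are adjacent if $(t,t',\vc z)$ has an affine relation of height at most $H$ whose first two coefficients are non-zero. Call $t$ \emph{rich} for $\vc z$ if its closed neighbourhood has at least $m$ elements, and let $\rho$ be the probability of this for uniform $(t,\vc z)$.

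Suppose $t$ is $H$-spanned by $\vc u$ and is not an entry of $\vc u$. Since the coefficients sum to zero, the relation involves some $u_i$. So $t$ is adjacent to $u_i$ in the graph defined by the other entries. If no $u_i$ is rich for the other entries, there are at most $r(m-2)$ such $t$. It therefore suffices to prove
\begin{equation}\label{eq:rho}
\rho\leq\frac{\log n}{s\log m}+2r\eta,\qquad\mbox{where }\eta=\eta\big(sr,(2H)^{8s}\big).
\end{equation}

\emph{Cells.} For each $\vc z$, choose a maximal family of rich vertices with disjoint closed neighbourhoods. Every rich vertex outside these neighbourhoods is within distance $2$ of a chosen vertex; attach it to the neighbourhood of one such vertex. Cut each of the resulting sets into cells of sizes between $m$ and $2m-1$, and make each remaining vertex a cell by itself. This partitions $[n]$. Every rich vertex lies in a cell of size at least $m$, and two vertices in the same cell are within distance $4$ in $\Gamma_{\vc z}$.

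\emph{A random walk.} Let $U_0\in[n]$ and $\vc z_1,\ldots,\vc z_s\in[n]^{r-1}$ be independent and uniform, and write $Z=(U_0,\vc z_1,\ldots,\vc z_s)$. For $i=1,\ldots,s$, choose $U_i$ uniformly from the cell of the partition for $\vc z_i$ which contains $U_{i-1}$. Given all the $\vc z_i$, each step preserves the uniform distribution. Thus $(U_{i-1},\vc z_i)$ is uniform. Writing $\ent$ for Shannon entropy, we obtain
\begin{equation}\label{eq:forward}
\ent(U_i\mid U_{i-1},Z)\geq\rho\log m.
\end{equation}

\emph{The walk can usually be retraced.} Suppose that, given $Z$ and $U_i$, two distinct values $t,t'$ of $U_{i-1}$ are possible. Then $i\geq2$. Eliminating a common term between relations of heights $H_1$ and $H_2$ gives height at most $2H_1H_2$, so twice the height is submultiplicative.

Since $t$ and $t'$ share a cell, elimination along a path gives an affine relation for $(t,t',\vc z_i)$ of height at most $(2H)^4/2$, whose first two coefficients are non-zero. By separation, it also has a non-zero coefficient at some entry of $\vc z_i$.

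Each of $t,t'$ can be reached from $U_0$ along at most $4(i-1)$ edges of the earlier graphs. So each is $(2H)^{4(i-1)}/2$-spanned by $(U_0,\vc z_1,\ldots,\vc z_{i-1})$. Use these two relations to eliminate $t$ and $t'$. This multiplies the coefficients at $\vc z_i$ by a non-zero integer. Hence some entry of $\vc z_i$ is $(2H)^{8s}$-spanned by the other entries of $(U_0,\vc z_1,\ldots,\vc z_i)$.

That event depends only on $Z$ and has probability at most $r\eta$. Outside it, $U_{i-1}$ is determined by $Z$ and $U_i$. On it, there are at most $2m-1\leq m^2$ possible values. Therefore
\begin{equation}\label{eq:backward}
\ent(U_{i-1}\mid U_i,Z)\leq2r\eta\log m.
\end{equation}
By the chain rule, $\ent(U_i\mid Z)-\ent(U_{i-1}\mid Z)$ is the left side of (\ref{eq:forward}) minus the left side of (\ref{eq:backward}). Summing over $i$ gives
$$\log n\geq\ent(U_s\mid Z)\geq s(\rho-2r\eta)\log m,$$
which is (\ref{eq:rho}).
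\end{proof}

When $m>2$ we must exclude relations of small height separately. For this we use the additive energy
$$\en(H)=\max_{1\leq h\leq H}\#\{(t_1,\ldots,t_4)\in[n]^4:h(a_{t_1}+a_{t_2}-a_{t_3}-a_{t_4})=0\}.$$

\begin{lemma}\label{lem:small}
Let $a_1,\ldots,a_n$ be $H$-separated, let $\mathcal U\subset\zee^{r+1}$ consist of vectors of height at most $H$, and let $\vc u$ be uniform on $[n]^r$. The probability that, for some $t$, the tuple $(\vc u,t)$ has distinct entries and an affine relation in $\mathcal U$ is at most $|\mathcal U|(\en(H)/n^3)^{1/2}$.
\end{lemma}

\begin{proof}
By separation, an affine relation on distinct indices has at least three non-zero coefficients, say $h,h',h''$. Fix the other $r-2$ indices, and put $F_h=\sum_te^{2\pi i\chi(ha_t)}$. We have $\ep|F_h|^4\leq\en(H)$ and $\ep|F_h|^2=n$. By H\"older's inequality, the number of choices for the three indices is at most $\ep|F_hF_{h'}F_{h''}|\leq(\en(H)n)^{1/2}$. Multiply by $|\mathcal U|n^{r-2}$ and divide by $n^r$.
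\end{proof}

\subsection{Powers of $M$ modulo $q$}

We return to $M=b^\ell$, and bound $\eta$ and $\en$ for the elements $a_t=M^t$ of $\zee/q\zee$.

\begin{lemma}\label{lem:window}
Let $w_1,\ldots,w_R\in\zee/q\zee$, and let $B\geq\max\{M,2R\}$ be an integer. The proportion of $t\in[n]$ for which $hM^t\equiv\sum_jh_jw_j$ has a solution with $0<|h|\leq B$ and all $|h_j|\leq B$ is at most
$$20R\log B\Big(\frac1{n\log M}+\frac1{\log q}\Big).$$
In particular, this is an upper bound for $\eta(R,B)$.
\end{lemma}

\begin{proof}
We may assume $q\geq B^8$, since otherwise the bound exceeds $1$. Suppose that $t_1<\cdots<t_{2R}$ all have solutions $h^{(i)}M^{t_i}\equiv\sum_jh^{(i)}_jw_j$, and that
$$M^{t_{i+1}-t_i}>B^4\mbox{ for all $i$},\qquad M^{t_{2R}-t_1}<q^{1/2}.$$
As $z$ ranges over $\{0,\ldots,2RB\}^{2R}$, each of the $R$ sums $\sum_iz_ih^{(i)}_j$ takes at most $(2RB)^2+1<(2RB+1)^2$ values. By the pigeonhole principle, some non-zero integer vector $z$ of height at most $2RB\leq B^2$ makes all these sums vanish. So $q$ divides $\sum_iz_ih^{(i)}M^{t_i-t_1}$. Since $\sum_i|z_ih^{(i)}|\leq B^4$, this integer has absolute value less than $q$. It is non-zero because its last non-zero term outweighs the others. This is a contradiction.

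Selecting indices greedily, we see that a half-open interval of length $\log q/(2\log M)$ contains at most $2R\cdot5\log B/\log M$ admissible $t$. At most $1+2n\log M/\log q$ such intervals cover $[n]$.
\end{proof}

We use the following special case of the energy bound of Roche-Newton, Rudnev and Shkredov \cite{rrs}. If $q$ is prime, and $\mathcal A\subset\F_q^*$ satisfies $|\mathcal A|\leq q^{1/2}$ and $|\mathcal A\cdot\mathcal A|\leq2|\mathcal A|$, then
\begin{equation}\label{eq:rrs}
\#\{(x_1,\ldots,x_4)\in\mathcal A^4:x_1+x_2=x_3+x_4\}=O(|\mathcal A|^{5/2}).
\end{equation}
We also use the identity $v_p(x^j-1)=v_p(x-1)+v_p(j)$, valid for a prime $p$ and $x\equiv1\pmod{p^2}$. It shows that, for $p\nmid b$, the order of $b$ modulo $p^f$ is divisible by $p^{f-O(1)}$. Consequently
\begin{equation}\label{eq:order}
\mbox{the order of $b$ modulo $c^\mu$ is at least $\kappa c^\mu$, for some $\kappa=\kappa(b,c)>0$.}
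\end{equation}

\begin{lemma}\label{lem:energy}
In cases (i) and (ii) of Theorem \ref{thm:main}, suppose that $M\leq n\leq P$ and $\log(nH)=o(\log q)$. Then $\en(H)=O(n^{11/4})$.
\end{lemma}

\begin{proof}
In case (i) every $1\leq h\leq H$ is invertible modulo $q$, and (\ref{eq:rrs}) applies.

In case (ii), fix a prime $p\mid c$, and choose $f$ with $n^{3/4}\leq p^f<pn^{3/4}$. The largest power of $p$ dividing $q$ eventually exceeds $p^{3f}H$. So it suffices to count solutions of
\begin{equation}\label{eq:padic}
M^{t_1}+M^{t_2}\equiv M^{t_3}+M^{t_4}\pmod{p^{3f}}.
\end{equation}
Let $d$ be the order of $M$ modulo $p^2$, and let $f_0=v_p(M^d-1)$. Since $M^d-1$ divides $b^{\ell p(p-1)}-1$, we have $p^{f_0}=O(\ell)$, and eventually $f_0\leq f$. The order of $M$ modulo $p^f$ is then $D=dp^{f-f_0}\leq p^f$, and $\sigma=M^D-1$ has valuation exactly $f$. Split $[n]$ into residue classes modulo $D$. Each class has at most $Y=\lceil n/D\rceil=O(\ell n^{1/4})$ members, and eventually $2Y^2<p^f$.

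Within one class, the powers are a fixed unit times
$$(1+\sigma)^y\equiv1+y\sigma+\tbinom y2\sigma^2\pmod{p^{3f}},\qquad0\leq y<Y.$$
For four such powers, (\ref{eq:padic}) forces $y_1+y_2-y_3-y_4$ to be divisible by $p^f$, and hence zero. It then forces the same for $\binom{y_1}2+\binom{y_2}2-\binom{y_3}2-\binom{y_4}2$. Thus $\{y_1,y_2\}=\{y_3,y_4\}$, and there are at most $2Y^2$ solutions within a class. By H\"older's inequality the same bound holds for any four prescribed classes.

Reducing (\ref{eq:padic}) modulo $p^f$ shows that three classes determine the fourth. The total is therefore at most $2D^3Y^2=O(Dn^2)=O(n^{11/4})$.
\end{proof}

\subsection{Asymptotic independence}

Assume that $k\tends$ and $k=\Delta^{o(1)}$. Call a quantity \emph{negligible} if it is $O(k^{-A})$ for every fixed $A$. In all three cases of Theorem \ref{thm:main}, every fixed positive power of $1/M$ or of $\ell/\log q$ is negligible.

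\begin{proposition}\label{prop:indep}
Under the hypotheses of Theorem \ref{thm:main}(b), fix $\nu\geq1$. Then
$$\pr(S_j>y_jM\mbox{ for all }j\in J)-\exp\Big(-\sum_{j\in J}y_j\Big)$$
is negligible, uniformly over $J\subset[k]$ with $|J|=\nu$ and over $0\leq y_j\leq3\log k$.
\end{proposition}

\begin{proof}
Put $T=\lceil3M\log k\rceil$ and $I=J\times[T]$, and define
$$E_{j,t}=\{X_{j+t}=X_j\},\qquad w_{j,t}=M^{j-1}(M^t-1).$$
On $E_{j,t}$ we have $\|w_{j,t}\theta\|\leq1/M$. Fix $A\geq30\nu$, and take
$$\epsilon=k^{-A},\qquad R=\lceil A\log k\rceil,\qquad H=M^{4kR},\qquad n=2T.$$
We show that the hypothesis of Lemma \ref{lem:sieve} eventually holds. Since $\Lambda\leq4\nu\log k\leq R/e^2$, we have $\Lambda^R/R!\leq e^{-R}$. The lemma with $I'=\{(j,t):t\leq y_jM\}$ then bounds the difference by $O(k^{84\nu-A})+\nu/M$. As $A$ is arbitrary, this proves the proposition. Note that $2^R=k^{O(1)}$ and $\log H\leq k^{O(1)}\ell$.

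\emph{Separation.} The elements $a_t=M^t$, $t\in[n]$, are eventually $(2H)^4$-separated. In case (i) this holds because $n\leq P$ and $(2H)^4<q$. In the other cases, suppose that $h(M^t-1)\equiv0\pmod q$ with $h,t\geq1$, and let $d=\gcd(h,q)$. Then $M^t$ lies in the group of units congruent to $1$ modulo $q/d$, which has at most $d$ elements. So $P\leq th$. But $\log P\geq\Delta\ell/2$ eventually, by (\ref{eq:order}) in case (ii) and by definition in case (iii). Hence $P>n(2H)^4$, as required. In particular, the empty tuple is regular.

\emph{Conditions (R1) and (R2).} Let $Q=((j_i,t_i))_{i\leq r}$ be uniform on $I^r$, where $1\leq r\leq R$. Apply Lemma \ref{lem:window} to each $t_i$ in turn. Except with negligible probability,
\begin{equation}\label{eq:free}
1,M^{t_1},\ldots,M^{t_r}\quad\mbox{are $H$-free modulo $q$.}
\end{equation}
Assume this from now on. It implies (R1), since $2RM^{k+1}\leq H$.

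The event $E_Q$ says that, for each $i$, the $j_i$th blocks of $\theta$ and $\{M^{t_i}\theta\}$ agree. As a condition on $(\theta,\{M^{t_1}\theta\},\ldots,\{M^{t_r}\theta\})$, it defines a disjoint union of at most $M^{k(r+1)}$ boxes, of total volume $M^{-r}$. By (\ref{eq:etk}),
$$|\pr(E_Q)-M^{-r}|\leq M^{k(r+1)}2^{r+2}/H\leq M^{-r-1}.$$
This gives (R2).

\emph{Condition (R3).} Suppose that $(j,t)\notin Q$ and $\hgt(Q,(j,t))<\infty$. Then
\begin{equation}\label{eq:rel}
hM^{j-1}(M^t-1)+\sum_ih_iM^{j_i-1}(M^{t_i}-1)\equiv0\pmod q,
\end{equation}
where $|h|,|h_i|<M$, and $h\neq0$ by (R1). If $t=t_i$ for some $i$, then $j\neq j_i$, and (\ref{eq:free}) forces $hM^{j}+h_iM^{j_i}=0$. This is impossible. So $t$ differs from every $t_i$.

Let $t_0$ be independent and uniform on $[T]$, and put $\vc u=(t_0,t_0+t_1,\ldots,t_0+t_r)$. The law of $\vc u$ is at most $2^{r+1}$ times the uniform law on $[n]^{r+1}$. Multiplying (\ref{eq:rel}) by $M^{t_0}$ shows that $t_0+t$ is $H$-spanned by $\vc u$, and it is not an entry of $\vc u$.

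Now apply Proposition \ref{prop:span} and Lemma \ref{lem:window}. For any $s\geq1$ and $m\geq2$, at most $(r+1)(m-2)$ values of $t$ occur in (\ref{eq:rel}), except with probability at most
\begin{equation}\label{eq:fail}
k^C\Big(\frac{\ell}{s\log m}+\frac{s^2}{M}+\frac{s^2\ell}{\log q}\Big).
\end{equation}
Here the constant $C$ depends on $A$ but not on $s$ or $m$. By passing to subsequences, we may assume that one of the following holds throughout.

\begin{enumerate}
\item \emph{We are in case (iii), or $\ell^4\leq\log q$.} Then $\ell^3/\log q\leq\Delta^{-1/4}$ is negligible, and so is $\ell^2/M$. Take $m=2$ and $s=\lceil k^{A+C+1}\ell\rceil$. The quantity (\ref{eq:fail}) is $o(\epsilon)$, and outside the exceptional event the sum in (R3) is zero.

\item \emph{We are in case (i) or (ii), and $\ell^4>\log q$.} Then eventually $k\leq\ell^4$, so $R=O(\log\ell)$. Take $m=\lfloor M^{1/(100R)}\rfloor$ and $s=\lceil k^{A+C+1}\rceil$. We have $\log m\asymp\ell/R$, so $1/m$ is negligible and (\ref{eq:fail}) is again $o(\epsilon)$.

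Given $j_1,\ldots,j_r$, consider all instances of (\ref{eq:rel}) with $|h|,|h_i|\leq m^2$. They give at most $\nu(2m^2+1)^{R+1}\leq\nu M^{6/100}$ possible affine relations for $(\vc u,t_0+t)$, each of height at most $H$. By Lemmas \ref{lem:small} and \ref{lem:energy}, one of them holds for some $t$ with probability $O(2^RM^{6/100-1/8})$, which is negligible. Outside these exceptional events, the sum in (R3) is at most $\nu(R+1)m/m^2$, which is also negligible.
\end{enumerate}
Thus $Q$ is regular with probability $1-o(\epsilon)$, uniformly in $r$ and $J$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

Write $V(\theta)$ for the vector $(S_1/M,\ldots,S_k/M)$ in part (a), and for $W_k$ in part (b). Then $V_i=V(\{M^{ik}\theta\})$ is the same statistic formed from $S_{ik+1},\ldots,S_{ik+k}$. We prove the following slightly stronger statement.
\begin{quote}
$(*)$ For fixed $F$, the variables $V_0,\ldots,V_{F-1}$ converge jointly to independent copies of the stated limit. Moreover $\pr(\max_{j\leq k}S_j>M^2)\to0$.
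\end{quote}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For fixed $k$, apply Proposition \ref{prop:indep} with $\lfloor\log\Delta\rfloor$ in place of $k$, and with $J=[Fk]$. This gives $(*)$ in part (a).

For part (b), we apply the proposition with $Fk$ in place of $k$. Put
$$L=3\log k,\qquad\phi(x)=\log\min\{\max\{x,k^{-3}\},L\}.$$
The case $\nu=1$ shows that, with probability $1-O(k^{-2})$, all the $S_j/M$ with $j\leq Fk$ lie in $[k^{-3},L]$. This gives the bound on the maximum, and allows us to replace $\log(S_j/M)$ by $\phi(S_j/M)$.

Let $\zeta_j$ be independent exponentials of mean $1$. Since $\log\zeta_1$ has mean $-\gamma$ and variance $\pi^2/6$, we have $\bar\phi:=\ep\phi(\zeta_1)=-\gamma+O(k^{-3})$, and the variance of $\phi(\zeta_1)$ tends to $\pi^2/6$. Each moment of $\phi(\zeta_1)$ is bounded uniformly in $k$. So the mixed moments of the $F$ sums
\begin{equation}\label{eq:sums}
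\frac1{\sqrt{k\pi^2/6}}\sum_{j=ik+1}^{ik+k}\big(\phi(\zeta_j)-\bar\phi\big),\qquad0\leq i<F,
\end{equation}
converge to those of independent standard normals.

A mixed moment of fixed order $p$ expands into $O(k^p)$ terms. Each is the expectation of a product, over at most $p$ distinct indices $j$, of functions $\psi(\zeta_j)$, where $\psi$ is a power of $\phi-\bar\phi$. For each of these functions,
$$\psi(x)=\psi(0)+\int_0^L\psi'(y)\,{\mathbb I}(x>y)\,dy,\qquad|\psi(0)|+\int_0^L|\psi'(y)|\,dy=O(L^p).$$
By Proposition \ref{prop:indep}, replacing each $\zeta_j$ by $S_j/M$ in (\ref{eq:sums}) therefore changes the moment by a negligible amount. The method of moments gives $(*)$.
\end{proof}

\subsection{Individual numbers}

\begin{lemma}\label{lem:orbit}
In case (i) or (ii) of Theorem \ref{thm:main}, suppose that $b$ has order at least $\kappa q$ modulo $q$, for a fixed $\kappa>0$. Let $a_0$ be any integer coprime to $q$, and let $\tau$ be uniform on any interval of at least $\kappa q$ non-negative integers. Then (a) and (b) hold for $\theta'=\{b^\tau a_0/q\}$, and $\pr(\max_{j\leq k}S_j>M^2)\to0$.
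\end{lemma}

\begin{proof}
Each value of $\theta'$ has probability at most $2/(\kappa q)$. So the law of $\theta'$ is at most $2/\kappa$ times that of $\theta$, and the last assertion follows from $(*)$.

Let $f$ be continuous with $|f|\leq1$, and with mean zero under the limit law. Put $\bar f(\theta)=F^{-1}\sum_{i<F}f(V_i)$. By $(*)$ we have $\limsup\ep\bar f(\theta)^2\leq1/F$, and hence $\limsup\ep|\bar f(\theta')|\leq2/(\kappa\sqrt F)$. Passing from $V_0$ to $V_i$ shifts $\tau$ by $ik\ell=o(q)$. Therefore $\ep f(V(\theta'))=\ep\bar f(\theta')+o(1)$. Now let $F\tends$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stoneham}]
For $\alpha=1/q$ we have $P\geq(q-1)/\ell\geq M^2$ eventually, and Lemma \ref{lem:orbit} applies directly.

Now let $\alpha$ be given by (\ref{eq:alpha}). Write $q_i=c^{\mu_i}$, and let $\alpha_i$ be the sum of the first $i$ terms. Then $b^{q_i}\alpha_i=a_0/q_i$ for an integer $a_0\equiv1\pmod c$. Also $b^{q_{i+1}}\alpha_i\in q_i^{-1}\zee$, and
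$$0<b^{q_{i+1}}(\alpha-\alpha_i)<\sum_{\mu>\mu_i}c^{-\mu}\leq1/q_i.$$
So $\alpha$ and $\alpha_i$ have the same first $q_{i+1}$ digits.

Fix $\delta>0$. The range $(\delta N,N]$ meets at most $K$ of the intervals $[q_i,q_{i+1})$, where $K$ depends only on $\delta$. Discard the intersections with fewer than $\delta N/K$ integers, together with $[1,\delta N]$. This removes at most $2\delta N$ values of $\tau$.

Condition on $\tau$ lying in one of the remaining intersections. There $q_i\leq N$ and $q_{i+1}>\delta N$, so $\log q_i\asymp\log N$. By (\ref{eq:order}), Lemma \ref{lem:orbit} applies in case (ii) to $\{b^\tau\alpha_i\}=\{b^{\tau-q_i}a_0/q_i\}$. With probability tending to $1$, its return times $S_1,\ldots,S_k$ are determined by its first $\ell(k+M^2)=o(N)$ digits. They then equal those of $\{b^\tau\alpha\}$, unless $\tau$ is within $o(N)$ of $q_{i+1}$. So the limit laws hold on each remaining intersection. Finally let $\delta\to0$.
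\end{proof}

\section{Arbitrary multipliers and exponential gaps}\label{sec:mult}

Lemma \ref{lem:sieve} and Proposition \ref{prop:span} make no use of digits. They give the following general criterion.

\begin{proposition}\label{prop:gaps}
Let $n\tends$, and let $a_1,\ldots,a_n$ be distinct elements of $G$. Here $G$ is either $\zee$, or $\F_q$ with $q$ prime and $\log n=o(\log q)$. Suppose that
\begin{enumerate}
\item $\en(1)=O(n^{3-\delta})$ for some fixed $\delta>0$;
\item for all fixed $r$ and $C$, a uniformly chosen $r$-tuple of the $a_t$ is $n^C$-free with probability tending to $1$.
\end{enumerate}
Then for each $\lambda>0$, the proportion of the gaps between $\chi(a_1),\ldots,\chi(a_n)$ which are longer than $\lambda/n$ tends to $e^{-\lambda}$ in probability.
\end{proposition}

\begin{proof}
For every fixed $C$, the elements are eventually $n^C$-separated, and $\en(n^C)=\en(1)$. The second hypothesis gives $\eta(r,n^C)\to0$.

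Put $M=n/\lambda$ and $I=\{1,2\}\times[n]$. In $G\times\zee^2$ let $w_{j,t}=(a_t,e_j)$, where $e_1,e_2$ is the standard basis. A Haar distributed homomorphism of this group sends $w_{j,t}$ to $\chi(a_t)-y_j$, where $y_1,y_2$ are uniform on the circle, independently of each other and of $\chi$. Let $E_{j,t}$ be the event that this value lies in $[0,1/M)$.

Fix $R$ and $\epsilon$, put $H=n^{R+3}$, and let $Q=((j_i,t_i))_{i\leq r}$ be uniform, with $r\leq R$. With probability tending to $1$ the $a_{t_i}$ are $H$-free. Then so are the $w_{j_i,t_i}$, which gives (R1) and, by (\ref{eq:etk}), also (R2).

Suppose that $(j,t)\notin Q$ contributes to (R3). The corresponding relation is an affine relation for $(t_1,\ldots,t_r,t)$ with non-zero last coefficient. If $t=t_i$, then $j\neq j_i$. In that case freeness makes the coefficients at the other entries of $Q$ vanish, and the $e_j$ coordinate makes the last coefficient vanish too, a contradiction. So $t$ is a new index which is $H$-spanned by $(t_1,\ldots,t_r)$. In particular $r\geq1$.

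Take $m=\lfloor n^{\delta/(20R)}\rfloor$ and a large constant $s$. By Proposition \ref{prop:span}, there are at most $Rm$ such $t$, except with probability at most $20R^2/(\delta s)+o(1)<\epsilon/2$. By Lemma \ref{lem:small}, none of them has a relation of height at most $m^2$, except with probability $O(m^{6R}n^{-\delta/2})=o(1)$. The sum in (R3) is then at most $2R/m=o(1)$. So Lemma \ref{lem:sieve} applies, with $\Lambda=2\lambda$ and with $R$ and $\epsilon$ arbitrary.

Let $d_1,\ldots,d_n$ be the gaps. The measure of the set of $y$ for which $[y,y+\lambda/n)$ contains no point is
$$\Phi(\lambda)=\sum_i\max\{d_i-\lambda/n,0\}.$$
Taking $I'=\{1\}\times[n]$ and $I'=I$ gives $\ep\Phi(\lambda)\to e^{-\lambda}$ and $\ep\Phi(\lambda)^2\to e^{-2\lambda}$. Thus $\Phi(\lambda)\to e^{-\lambda}$ in probability for each $\lambda$. The function $\Phi$ is convex, and its right derivative is $-n^{-1}\#\{i:d_i>\lambda/n\}$. Bounding this derivative between difference quotients completes the proof.
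\end{proof}

It remains to replace Lemma \ref{lem:window}, which used the fact that the multiplier is a small integer.

\begin{lemma}\label{lem:anyg}
Fix $R$ and $C$. Let $q$ be prime, let $n\tends$ with $\log n=o(\log q)$, and let $g\in\F_q^*$ have order at least $n$. Uniformly in $w_1,\ldots,w_R\in\F_q$, only $o(n)$ indices $t\in[n]$ satisfy $hg^t=\sum_jh_jw_j$ with $0<|h|\leq n^C$ and all $|h_j|\leq n^C$.
\end{lemma}

\begin{proof}
Suppose that, along a subsequence, these indices have density bounded below. Eliminating the $w_j$ by Cramer's rule, we see that any $R+1$ of the corresponding powers $g^t$ have a relation of height at most $B=n^{C_1}$, where $C_1$ depends only on $R$ and $C$. Fix an integer $K>C_1R(R+1)$.

By Szemer\'edi's theorem \cite{szemeredi} and the averaging argument of Varnavides \cite{varnavides}, a subset of $[n]$ with density bounded below contains $\Omega(n^2)$ arithmetic progressions of any fixed length. Take the length to be $KR+1$. The progressions have $\Omega(n)$ different common differences $d$, and these give $\Omega(n)$ different elements $u=g^d$.

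For such a progression, consider the terms numbered $0,1,\ldots,R$, and those numbered $0,K,\ldots,RK$. Their relations give non-zero $f_1,f_2\in\zee[X]$, of degree at most $R$ and height at most $B$, with $f_1(u)=f_2(u^K)=0$ in $\F_q$. Since $B<q$, some non-constant irreducible factor $f$ of $f_1$ vanishes at $u$. Its height is $O(B)$. The resultant of $f(X)$ and $f_2(X^K)$ is divisible by $q$ and has size $n^{O(1)}$, so it is zero. Thus $f$ has a complex root $\beta$ with $f_2(\beta^K)=0$.

We use standard facts on the absolute logarithmic height $\mathrm h$ and the Mahler measure (Chapter 1 of \cite{bombieri}). We have $K\mathrm h(\beta)=\mathrm h(\beta^K)\leq\log B+O(1)$, and the coefficients of $f$ are at most $2^Re^{R\mathrm h(\beta)}=O(B^{R/K})$ in absolute value. There are therefore only $O(B^{R(R+1)/K})=o(n)$ possibilities for $f$. Each has at most $R$ roots in $\F_q$. This contradicts the number of elements $u$.
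\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
For (b), take $a_t=g^t$ in Proposition \ref{prop:gaps}. The first hypothesis follows from (\ref{eq:rrs}). The second follows by applying Lemma \ref{lem:anyg} to each entry of the tuple in turn.

For (a), fix $\lambda$, $R$ and $\epsilon$. Put $T=\lfloor\lambda M\rfloor$, $n=2T$ and $H=M^{8R}$. We use Lemma \ref{lem:sieve} with $I=[T]$, $w_t=g^t-1$ and $E_t=\{\lfloor Mx_t\rfloor=\lfloor Mx_0\rfloor\}$. Since $n\leq P$ eventually, the elements $a_t=g^t$, $t\in[n]$, are $(2H)^4$-separated.

By Lemma \ref{lem:anyg}, the elements $1,g^{t_1},\ldots,g^{t_r}$ are $H$-free with probability tending to $1$. This gives (R1). It also gives (R2) by (\ref{eq:etk}), since $E_Q$ is described by $M$ boxes of total volume $M^{-r}$.

For (R3), shift by a uniform $t_0\in[T]$ as in the proof of Proposition \ref{prop:indep}, at the cost of a factor $2^{R+1}$. Take $m=\lfloor M^{1/(100R)}\rfloor$ and a large constant $s$. The term $\eta$ in Proposition \ref{prop:span} is $o(1)$ by Lemma \ref{lem:anyg}. So at most $(R+1)m$ indices contribute to (R3), except with probability at most $\epsilon/2$. By Lemma \ref{lem:small} and (\ref{eq:rrs}), all their relations have height greater than $m^2$, except with probability $O(m^{6R}n^{-1/4})=o(1)$. The sum in (R3) is then $o(1)$.

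Lemma \ref{lem:sieve} now gives
$$\limsup|\pr(S>\lambda M)-e^{-\lambda}|\leq22\epsilon e^{21\lambda}+3\lambda^R/R!.$$
Letting $\epsilon\to0$ and $R\tends$ completes the proof.
\end{proof}

\end{document}
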